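# Information Rates of Gaussian Process Methods under Least Favourable Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Vaart and Van Zanten (2011) bounded the quadratic risk of Gaussian process regression by a quantity $\varepsilon_n^2$ that is computed from the supremum-norm concentration function of the prior and does not involve the design. We prove a converse, for centred priors and normal errors of known variance. For every prior with Hölder continuous paths on a cube, every continuous response function and every $n\ge3$, there is a design under which the risk is at least a multiple of $\varepsilon_n^2/\log n$. The logarithm cannot be removed.

We also determine the order of the Kullback-Leibler information criterion under the least favourable design, for every continuous prior. Under a decay condition on the spectral density, satisfied by the Matérn and squared exponential kernels, this order is exactly $\varepsilon_n^2$ for every continuous response function. Without a regularity condition on the paths the converse fails: a continuous stationary prior can have risk $O(n^{-1/2})$ under all designs while $\varepsilon_n$ tends to zero arbitrarily slowly. The exponent $1/2$ is the exact threshold for this phenomenon.

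**Keywords:** Bayesian learning, Gaussian prior, concentration function, lower bound, information gain, small ball probability

## 1. Introduction

We begin with the model and the known upper bound, and then explain why its sharpness is in question.

### 1.1 Gaussian Process Regression

Let $\mathcal X$ be a compact metric space. Throughout, a *prior* is the law $\Pi$ of a centred Gaussian process (GP) $W$ on $\mathcal X$ that has continuous paths and is not identically zero. Its covariance kernel is $K$, its reproducing kernel Hilbert space (RKHS) is $\mathbb H$, and $\kappa^2=\max_xK(x,x)$.

The observations are $Y_i=f_0(X_i)+\xi_i$, for $i=1,\dots,n$, where $f_0\in C(\mathcal X)$ and the errors are independent standard normal variables. Any other known error variance can be reduced to this case by rescaling. In *fixed design* the covariates are given points. In *random design* they are a sample from a distribution $G$, independent of the errors. We write $\Pi_n$ for the posterior distribution.

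### 1.2 Quantifying Performance

The risks in fixed and random design are

$$R_n(x_{1:n})=\mathrm E_{f_0}\int\frac1n\sum_{i=1}^n(f-f_0)^2(x_i)\,d\Pi_n(f),\qquad R_n(G)=\mathrm E_{f_0}\int\|f-f_0\|_{L_2(G)}^2\,d\Pi_n(f).$$

With $p_\theta$ the $N(\theta,1)$ density, the information criterion of Barron (1999) and Seeger et al. (2008) is

$$I_n(G)=\frac1n\sum_{i=1}^n\mathrm E_{f_0}KL\Big(p_{f_0(X_i)},\int p_{f(X_i)}\,d\Pi_{i-1}(f)\Big).$$

Van der Vaart and Van Zanten (2008, 2011) control the posterior through the concentration function

$$\phi_{f_0}(\varepsilon)=\inf_{h\in\mathbb H:\|h-f_0\|_\infty<\varepsilon}\|h\|_{\mathbb H}^2-\log \mathrm P(\|W\|_\infty<\varepsilon).$$

For real $t>0$ put

$$\varepsilon_t=\sup\{\varepsilon>0:\phi_{f_0}(\varepsilon)\ge t\varepsilon^2\},$$

which is their $\psi_{f_0}^{-1}(t)$. Theorem 1 of their 2011 paper states that $R_n(x_{1:n})\lesssim\varepsilon_n^2$ for all designs. Their Theorem 2 gives the same bound in random design, under additional conditions.

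The number $\varepsilon_n$ depends on the prior and on $f_0$, but not on the design. The best possible bounds with this property are

$$R_n^{\rm fix}=\sup_{x_{1:n}}R_n(x_{1:n}),\qquad R_n^{\rm ran}=\sup_GR_n(G),\qquad I_n=\sup_GI_n(G).$$

We ask how far $\varepsilon_n^2$ can be from these three numbers. The response function is held fixed in the suprema, so minimax lower bounds over classes of functions do not answer the question.

Both $R_n(G)$ and $I_n(G)$ are integrals of continuous functions against a power of $G$, and hence are weakly continuous in $G$. On a cube the suprema are therefore unchanged if $G$ must have a density that is bounded away from zero and infinity.

### 1.3 Role of the Supremum Norm

The risks are quadratic, while the concentration function uses the supremum norm. Van der Vaart and Van Zanten (2011, Section 2.1) point out that the empirical norm would give a stronger theorem. They also observe that their small ball term takes the place of the log-determinant in the bound of Seeger et al. (2008). They do not quantify the cost of either substitution. Two examples indicate that there is one.

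**Example 1 (A parametric prior)** *Let $W$ be a constant function with a standard normal value, and let $f_0=0$. Under every design the risk has order $1/n$, whereas $\varepsilon_n^2\asymp(\log n)/n$.*

**Example 2 (The Brownian sheet)** *On the unit square the small ball exponent of the Brownian sheet has order $\varepsilon^{-2}\log^2(1/\varepsilon)$ in $L_2$, and order $\varepsilon^{-2}\log^3(1/\varepsilon)$ in the supremum norm (Talagrand, 1994; Li and Shao, 2001). See Bilyk et al. (2026) for higher dimensions and tensor product Matérn fields.*

The closest earlier result is the lower bound of Castillo (2008). It is stated in the norm that defines the concentration function. Applied to $\phi_{f_0}$, it shows that small *uniform* balls receive little posterior mass, which does not bound the quadratic risk from below. Applied in $L_2$, it involves a different concentration function. Castillo notes the corresponding mismatch of distances in density estimation. Giordano et al. (2022) give lower bounds for arbitrary GP priors, but for the worst function in a class.

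The maximum of the log-determinant over designs is known as the maximal information gain (Srinivas et al., 2010). See Janz et al. (2026) for recent estimates of it, and Flynn (2025) for upper bounds on the risk in terms of a related quantity. Supremum-norm small ball probabilities are usually obtained from metric entropy, as in Li and Linde (1999) and Aurzada et al. (2009, 2013). We compare them directly with the maximal information gain.

### 1.4 Contributions

First, we find the order of $I_n$ for every prior and every continuous $f_0$, and we locate the worst-case risks between the orders of $I_{\lceil n\log n\rceil}$ and $I_n$. For the information criterion, the approximation term in the concentration function turns out to lose nothing.

Second, and this is our main result, we prove for every Hölder prior on a cube and every continuous $f_0$ that

$$\varepsilon_n^2/\log n\;\lesssim\;R_n^{\rm fix},\;R_n^{\rm ran},\;I_n\;\lesssim\;\varepsilon_n^2 .$$

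No stationarity, eigenvalue condition or regular variation is assumed. Thus, for these priors, no design-free bound can improve on that of Van der Vaart and Van Zanten by more than a logarithm, even at a single response function.

Third, for a class of stationary priors that includes both of their examples, we show that $I_n\asymp\varepsilon_n^2$, uniformly over all continuous $f_0$.

Fourth, we determine the largest possible gap for merely continuous priors. If $I_n\lesssim n^{-s}$ with $1/2<s<1$, then $\varepsilon_n^2\lesssim n^{-(2-1/s)}$. Stationary examples attain this exponent, and show that no rate for $\varepsilon_n$ follows when $s=1/2$.

### 1.5 Notations and Definitions

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$ and $t$, and $a\asymp b$ if also $b\lesssim a$. A statement about $R_n$ is asserted for both $R_n^{\rm fix}$ and $R_n^{\rm ran}$. A *stationary* prior on $[0,1]^d$ is the restriction of a stationary process on $\mathbb R^d$.

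Put $K_x=K(x,\cdot)$. For a finite measure $\nu$ on $\mathcal X$, of total mass $|\nu|$, let

$$T_\nu=\int K_x\otimes K_x\,d\nu(x),\qquad D(\nu)=\log\det(I+T_\nu).$$

The operator $T_\nu$ acts on $\mathbb H$. It has the same nonzero eigenvalues as the integral operator with kernel $K$ on $L_2(\nu)$. Define

$$\gamma(t)=\sup_{|\nu|=t}D(\nu),\qquad A(t)=\inf_{h\in\mathbb H}\big(\|h\|_{\mathbb H}^2+t\|h-f_0\|_\infty^2\big),\qquad\Gamma=\gamma+A,$$

and

$$\Phi_{f_0}(t)=\inf_{\varepsilon>0}\big(\phi_{f_0}(\varepsilon)+t\varepsilon^2\big).$$

Each of these four functions is nondecreasing, and becomes nonincreasing after division by $t$. A point mass shows that $\gamma(t)\ge\log(1+t\kappa^2)$, so $\gamma$ is bounded away from zero on $[1,\infty)$. We write $\phi_0$ and $\Phi_0$ for the case $f_0=0$. Lemma 15 gives the elementary relations

$$t\varepsilon_t^2\le\Phi_{f_0}(t)\le2t\varepsilon_t^2,\qquad A\vee\Phi_0\le\Phi_{f_0}\le A+\Phi_0,\qquad\gamma\le2\Phi_0.\tag{1}$$

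## 2. General Results

This section contains the results that need no explicit form of the kernel. All theorems and lemmas are proved in Section 4.

### 2.1 Arbitrary Priors

**Theorem 1** *For every prior, every $f_0\in C(\mathcal X)$ and every $n\ge3$,*

$$I_n\asymp\frac{\Gamma(n)}n,\qquad\frac{\Gamma(n\log n)}{n\log n}\lesssim R_n\lesssim\frac{\Gamma(n)}n.$$

*The constants depend on $\kappa$ only, except that the one in the lower bound for $R_n$ also depends on an upper bound for $\|f_0\|_\infty$. If $\Gamma(Mn)\ge2\Gamma(n)$ for some $M$ and all large $n$, then $R_n\asymp I_n$.*

The theorem and (1) give

$$nI_n\asymp A(n)+\gamma(n),\qquad n\varepsilon_n^2\asymp A(n)+\Phi_0(n).$$

The two expressions differ only in their second terms. By Lemma 13, $\gamma(n)$ is of the same order as the maximal information gain over $n$ points.

It also follows that $R_n^{\rm ran}\lesssim\varepsilon_n^2$ without smoothness conditions. We claim no novelty for this upper bound, which comes from a leave-one-out argument of the kind used by Zhang (2003) and Mourtada and Rosasco (2022). See Rosa (2025) for related contraction results.

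### 2.2 Hölder Priors

Let $N(u)$ be the number of balls of radius $u$ needed to cover $\mathcal X$ in the semimetric $\rho(x,y)=(\mathrm E(W_x-W_y)^2)^{1/2}$. We assume that, for some constant $C$,

$$N(u)\le(2+1/u)^C,\qquad u>0.\tag{2}$$

This holds if the prior gives probability one to $C^\alpha[0,1]^d$ for some $\alpha>0$, which is the assumption on the prior in Theorem 2 of Van der Vaart and Van Zanten (2011). Indeed, the Hölder norm then has a finite second moment by Fernique's theorem, so that $\rho(x,y)\lesssim\|x-y\|^{\alpha\wedge1}$.

**Theorem 2** *If the prior satisfies (2), then*

$$\Phi_0(t)\lesssim\gamma(t\log t),\qquad t\ge e.\tag{3}$$

*Consequently, for every $f_0\in C(\mathcal X)$ and every $n\ge3$,*

$$\frac{\varepsilon_n^2}{\log n}\lesssim R_n\lesssim\varepsilon_n^2,\qquad\frac{\varepsilon_{n/\log n}^2}{\log n}\lesssim I_n\lesssim\varepsilon_n^2.\tag{4}$$

*The constants depend on the prior only, except that the one in the lower bound for $R_n$ also depends on an upper bound for $\|f_0\|_\infty$.*

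Example 1 attains the lower bound for $R_n$. The lower bound for $I_n$ is stronger, since $\varepsilon_{n/\log n}\ge\varepsilon_n$. If $\varepsilon_n^2\asymp n^{-s}(\log n)^r$, it limits the ratio $\varepsilon_n^2/I_n$ to the order $(\log n)^{1-s}$. Theorem 9 attains this ratio for every $s\in(0,1)$.

The lower bound for the risk is not caused by rare events. In fixed design, let $f$ be drawn from the posterior. Averaged over the data, the vector $((f-f_0)(x_i))_{i\le n}$ is Gaussian with covariance matrix at most $2I$. The variance of its squared length is therefore at most 8 times the mean of its squared length. By Chebyshev's inequality, with $\|\cdot\|_n$ the empirical norm,

$$\mathrm E_{f_0}\Pi_n\big(\|f-f_0\|_n^2\le\tfrac12R_n(x_{1:n})\big)\le\frac{32}{nR_n(x_{1:n})}.$$

Suppose that (2) holds and $n\varepsilon_n^2/\log n\to\infty$. Then along least favourable designs the posterior mass within distance $c\varepsilon_n/\sqrt{\log n}$ of $f_0$ tends to zero, for small $c>0$.

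A least favourable design may change with $n$. The next theorem concerns a covariate distribution that stays fixed.

**Theorem 3** *Let the prior satisfy (2), and let $f_0\in C(\mathcal X)$.*

*(i) There is a single distribution $G$ such that $I_n(G)\gtrsim\varepsilon_n^2/(\log n)^3$ for all $n\ge4$.*

*(ii) If the prior is stationary on $[0,1]^d$, then for every $G$ with a density bounded away from zero,*

$$R_n(G)\gtrsim\frac{\Phi_0(n)}{n\log n},\qquad n\ge3.$$

*In particular $R_n(G)\gtrsim\varepsilon_n^2/\log n$ if $A(n)\lesssim\Phi_0(n)$, as is the case for $f_0\in\mathbb H$.*

### 2.3 Priors without Hölder Regularity

A weaker converse survives without (2), provided that learning is fast enough.

**Theorem 4** *Let $1/2<s<1$. For every prior and every $f_0\in C(\mathcal X)$, if one of $I_n$, $R_n^{\rm fix}$ and $R_n^{\rm ran}$ is $O(n^{-s})$, then $\varepsilon_n^2\lesssim n^{-(2-1/s)}$.*

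Theorem 10 shows that both the exponent and the restriction $s>1/2$ are sharp.

## 3. Results for Concrete Priors

We first treat priors for which the concentration function gives the exact information rate. We then construct priors for which it is as inaccurate as Section 2 allows.

### 3.1 Matérn, Squared Exponential and Related Priors

Let $\mathcal X=[0,1]^d$ and $K(x,y)=\int e^{i\lambda^T(x-y)}m(\lambda)\,d\lambda$. We use the following condition.

**Condition (S)** *The spectral density $m$ is bounded away from zero near the origin, and there are $a>0$ and $C_0\ge1$ such that*

$$m(\lambda')\le C_0\Big(\frac{\|\lambda\|}{\|\lambda'\|}\Big)^{d+a}m(\lambda)\qquad\text{whenever }\|\lambda\|\ge C_0\text{ and }\|\lambda'\|\ge C_0\|\lambda\|.$$

The inequality holds if $m$ is radial and $\|\lambda\|^{d+a}m(\lambda)$ is eventually nonincreasing. Thus (S) covers the Matérn densities $(1+\|\lambda\|^2)^{-\alpha-d/2}$, for every $\alpha>0$, and the squared exponential kernel. It is preserved under invertible linear maps of $\lambda$, so unequal length scales are allowed.

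The first lemma bounds the information gain from below. The second uses these bounds to remove the logarithm from (3).

**Lemma 5** *Under (S), for $t\ge1$,*

$$\gamma(t)\gtrsim\operatorname{vol}\{\lambda:m(\lambda)\ge1/t\},\qquad\gamma(t)\gtrsim(\log t)^d.$$

**Lemma 6** *Under (S), $\Phi_0(t)\lesssim\gamma(t)$ for $t\ge1$.*

**Theorem 7** *Under (S), $I_n\asymp\varepsilon_n^2$ for every $f_0\in C[0,1]^d$ and $n\ge3$, with constants that depend on the prior only. If in addition $\varepsilon_n^2\asymp n^{-s}(\log n)^r$ for some $0\le s<1$ and $r\in\mathbb R$, then also $R_n\asymp\varepsilon_n^2$.*

The theorem concerns $\varepsilon_n$ itself, rather than any explicit estimate of it. The response function may be rougher or smoother than the prior, and its regularity may vary over the cube.

### 3.2 Lacunary Priors

Let $\mathcal X=[0,1]$ and $\chi(x)=e^{2\pi ix}$. Let $\zeta_{rl}$ be complex variables whose real and imaginary parts are all independent and standard normal. For positive integers $N$ and $k$, define a *block* by

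$$V(x)=\frac1{\sqrt k}\operatorname{Re}\sum_{r=1}^kp_r(x)\chi(4N3^rx),\qquad p_r(x)=\frac1{\sqrt N}\sum_{l=0}^{N-1}\zeta_{rl}\chi(lx).$$

This is a stationary process of variance one and rank $M=2Nk$. Its expected squared $L_2(G)$-norm equals one for every $G$. Its supremum norm, however, is rarely of smaller order than $\sqrt k$.

**Lemma 8** *A block satisfies $\mathrm P(\|V\|_\infty\le\sqrt k/15)\le e^{-M}$, and $\mathrm E\|V\|_\infty\le C\sqrt{k+\log N}$ for a universal constant $C$.*

The priors in the next two theorems are sums of independent multiples of blocks. The first theorem shows that (3) and the lower bound for $I_n$ in (4) are sharp, even for priors with any prescribed finite number of derivatives.

**Theorem 9** *For every $s\in(0,1)$ there is a stationary prior with paths in $C^\alpha[0,1]$, where $\alpha=s/(6-6s)$, such that for every $f_0\in\mathbb H$,*

$$I_n\asymp R_n\asymp n^{-s},\qquad\varepsilon_n^2\asymp n^{-s}(\log n)^{1-s}.$$

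**Theorem 10** *(i) For every $s\in(1/2,1)$ there is a continuous stationary prior on $[0,1]$ such that for every $f_0\in\mathbb H$,*

$$I_n\asymp R_n\asymp n^{-s},\qquad\varepsilon_n^2\asymp n^{-(2-1/s)}.$$

*(ii) For every sequence $\delta_n\to0$ there is a continuous stationary prior on $[0,1]$ such that for every $f_0\in\mathbb H$ we have $I_n\lesssim n^{-1/2}$ and $R_n\lesssim n^{-1/2}$, whereas $\varepsilon_n\ge\delta_n$ for all large $n$.*

## 4. Proofs

We use the following standard facts.

- On positive trace class operators, $T\mapsto\log\det(I+T)$ is monotone, concave, subadditive, and bounded by the trace.
- If a continuous centred GP $Z$ has variances at most $\delta^2$, and covering numbers $N_Z(u)$ in its own semimetric, then $\mathrm E\|Z\|_\infty\le C\int_0^\delta\sqrt{\log(2N_Z(u))}\,du$ (Dudley, 1967).
- Countably many jointly Gaussian centred variables $U_j$ satisfy $\mathrm P(|U_j|\le c_j\text{ for all }j)\ge\prod_j\mathrm P(|U_j|\le c_j)$ (Šidák, 1967).
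- Adding an independent process to a centred GP does not increase the probability of a centred ball (Anderson, 1955).
- A polynomial on $[0,1]^d$ of degree at most $k$ in each variable is bounded by $2^{d/2}$ times its largest absolute value on the product Chebyshev grid of $(2k)^d$ points (Ehlich and Zeller, 1964, applied in each variable).

### 4.1 Proof of Theorem 1

For a finite measure $\nu$ let $h_\nu$ be the minimizer in

$$B(\nu)=\min_{h\in\mathbb H}\Big(\|h\|_{\mathbb H}^2+\int(h-f_0)^2\,d\nu\Big).$$

Put $L=D+B$ and

$$b_\nu=f_0-h_\nu,\qquad v_\nu(x)=\langle K_x,(I+T_\nu)^{-1}K_x\rangle_{\mathbb H},\qquad u_\nu=v_\nu+b_\nu^2.$$

The functions $D$ and $B$ vanish at zero and are nondecreasing in $\nu$. The variance $v_\nu$ is nonincreasing in $\nu$, and $1+v_\nu\le\bar\kappa:=1+\kappa^2$.

The expression defining $B(\nu)$ is convex and continuous in $h$. It is affine and weakly continuous in $\nu$, and the measures of mass $t$ form a weakly compact convex set. The minimax theorem (Sion, 1958) therefore gives

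$$\sup_{|\nu|=t}B(\nu)=A(t).\tag{5}$$

The identities in the next lemma are the usual updating formulas of GP regression; compare Zhdanov and Kalnishkan (2013).

**Lemma 11** *For finite measures $\nu$ and $\mu$,*

$$D(\nu+\mu)\le D(\nu)+\int v_\nu\,d\mu,\qquad B(\nu+\mu)\le B(\nu)+\int b_\nu^2\,d\mu.\tag{6}$$

*If $\nu'=\nu+w\delta_x$ with $w>0$, and $v=v_\nu(x)$, $b=b_\nu(x)$, then*

$$D(\nu')-D(\nu)=\log(1+wv),\qquad B(\nu')-B(\nu)=\frac{wb^2}{1+wv},$$

$$v_{\nu'}(x)=\frac v{1+wv},\qquad b_{\nu'}(x)=\frac b{1+wv}.$$

**Proof** We have $D(\nu+\mu)-D(\nu)=\log\det(I+S)$ for $S=(I+T_\nu)^{-1/2}T_\mu(I+T_\nu)^{-1/2}$. The trace of $S$ is $\int v_\nu\,d\mu$, and $S$ has rank at most one if $\mu=w\delta_x$. This proves the assertions about $D$. The rank one inversion formula gives $v_{\nu'}(x)$.

Inserting $h=h_\nu$ proves the inequality for $B$. The objective function for $\nu$, evaluated at $h_\nu+g$, equals $B(\nu)+\langle g,(I+T_\nu)g\rangle_{\mathbb H}$. If $v>0$, the minimum of the second term subject to $g(x)=z$ is $z^2/v$. Minimizing $z^2/v+w(b-z)^2$ over $z$ gives the remaining formulas. If $v=0$, then $K_x=0$ and they are immediate. ∎

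The following greedy construction is familiar from Srinivas et al. (2010). It serves as an approximate form of the equivalence theorem of Kiefer and Wolfowitz (1960).

**Lemma 12** *For every $t>0$ there is a measure $\mu_t$ of mass $t$, supported on at most $\lceil\gamma(t)\rceil$ points, such that*

$$D(\mu_t)\ge\gamma(t)/3,\qquad\|v_{\mu_t}\|_\infty\le2\gamma(t)/t.$$

**Proof** Let $k=\lceil\gamma(t)\rceil$. Starting from the zero measure, add $k$ times a mass $t/k$ at a point where the current variance is maximal. Call the result $\mu_t$. Since the variances decrease along the way, Lemma 11 gives

$$D(\mu_t)\ge k\log\big(1+t\|v_{\mu_t}\|_\infty/k\big).$$

We have $D(\mu_t)/k\le1$, and $e^z-1\le2z$ on $[0,1]$. Hence $t\|v_{\mu_t}\|_\infty\le2D(\mu_t)\le2\gamma(t)$. For any $\nu$ of mass $t$, (6) now yields $D(\nu)\le D(\mu_t+\nu)\le3D(\mu_t)$. ∎

For a sample from $G$ let $\nu_n=\sum_{i\le n}\delta_{X_i}$, and define

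$$\Delta_n(G)=\mathrm E\big(L(\nu_n)-L(\nu_{n-1})\big),\qquad\Delta_n=\sup_G\Delta_n(G).$$

By Lemma 11, the increment $\ell=L(\nu_n)-L(\nu_{n-1})$ satisfies

$$\ell\le u_{\nu_{n-1}}(X_n)\le\bar\kappa\ell,\qquad\ell/\bar\kappa\le u_{\nu_n}(X_n)\le\ell.\tag{7}$$

**Lemma 13** *For $F=D$ and for $F=B$ we have $F(nG)\le(1+\bar\kappa)\,\mathrm EF(\nu_n)$. Moreover, for all $t>0$ and $n\ge1$,*

$$\Gamma(t)\le\Gamma(n)+2\bar\kappa t\Delta_n.\tag{8}$$

**Proof** Apply (6) to $F(tG)\le F(\nu_{i-1}+tG)$. By Lemma 11, the integrand at $x$ is at most $\bar\kappa\big(F(\nu_{i-1}+\delta_x)-F(\nu_{i-1})\big)$. Thus

$$F(tG)\le \mathrm EF(\nu_{i-1})+\bar\kappa t\,\mathrm E\big(F(\nu_i)-F(\nu_{i-1})\big).$$

For the first assertion take $t=n$ and average over $i=1,\dots,n$. For the second take $i=n$, bound the last expectation by $\Delta_n$, and take the supremum over $G$. In view of (5), adding the results for $D$ and $B$ gives (8). ∎

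**Proof [Proof of Theorem 1]**

*The information criterion.* Given the covariates, the law of $Y_{1:n}$ is $N(\theta,I)$ with $\theta=(f_0(X_i))_i$. Its prior predictive law is $N(0,I+\mathbf K)$, where $\mathbf K$ is the Gram matrix. Also $\theta^T(I+\mathbf K)^{-1}\theta=B(\nu_n)$. The chain rule and the formula for the divergence between normal laws give

$$2nI_n(G)=\mathrm E\big(J(\nu_n)+B(\nu_n)\big),\qquad J(\nu)=\sum_jq\big(\log(1+\lambda_j(T_\nu))\big),\tag{9}$$

where $\lambda_j(T_\nu)$ are the eigenvalues and $q(z)=z-1+e^{-z}$. On $[0,\infty)$ the function $q$ is convex and strictly increasing, with $0\le q(z)\le z$. In particular $2nI_n\le\Gamma(n)$.

By (5) and Lemma 13, $2nI_n\ge A(n)/(1+\bar\kappa)$. Next take $G=\mu_n/n$. Then $T_{\nu_n}$ has rank at most $k=\lceil\gamma(n)\rceil\asymp\gamma(n)$. Jensen's inequality and Lemmas 12 and 13 give

$$\mathrm EJ(\nu_n)\ge k\,q\Big(\frac{\mathrm ED(\nu_n)}k\Big)\ge k\,q\Big(\frac{\gamma(n)}{3(1+\bar\kappa)k}\Big)\gtrsim\gamma(n).$$

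Hence $nI_n\asymp\Gamma(n)$.

*Upper bounds for the risks.* Fix the covariates and write $\nu=\nu_n$. The posterior variance at $x$ is $v_\nu(x)$. The posterior mean at $x$ has expectation $h_\nu(x)$ and variance $\langle K_x,T_\nu(I+T_\nu)^{-2}K_x\rangle_{\mathbb H}\le v_\nu(x)$. The conditional risk at $x$ therefore lies between $u_\nu(x)$ and $2u_\nu(x)$. Furthermore,

$$\int u_\nu\,d\nu=\sum_j\frac{\lambda_j(T_\nu)}{1+\lambda_j(T_\nu)}+\int b_\nu^2\,d\nu\le L(\nu)\le\Gamma(n).$$

This gives $R_n^{\rm fix}\le2\Gamma(n)/n$. By (7) and exchangeability,

$$R_n(G)\le2\bar\kappa^2\,\mathrm Eu_{\nu_{n+1}}(X_{n+1})\le2\bar\kappa^2\,\frac{\Gamma(n+1)}{n+1}\le2\bar\kappa^2\,\frac{\Gamma(n)}n.$$

*Lower bounds for the risks.* A supremum over fixed designs is at least an average over random ones. Hence (7) and exchangeability also give

$$R_n^{\rm fix}\ge\Delta_n/\bar\kappa,\qquad R_n^{\rm ran}\ge\Delta_{n+1}.\tag{10}$$

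We must bound a single increment of $L$ from below. To do so we keep $n$ fixed and dilute the design with repeated observations at one point.

Choose $x_0$ with $K(x_0,x_0)=\kappa^2$. Given $G$, put $G_z=zG+(1-z)\delta_{x_0}$ for $0<z\le1$. Let $H(z)$ be the expectation of $L(\nu_n)$ when sampling from $G_z$. This is a polynomial in $z$. By symmetry, and because $G-\delta_{x_0}$ has total mass zero,

$$H'(z)=n\,\mathrm E_{G_z}\int\big(L(\nu_{n-1}+\delta_x)-L(\nu_{n-1})\big)\,d(G-\delta_{x_0})(x).$$

The integrand is nonnegative and $G\le G_z/z$. Thus $H'(z)\le n\Delta_n(G_z)/z\le n\Delta_n/z$, and so

$$H(1)\le H(1/n)+n\Delta_n\log n.\tag{11}$$

Under $G_{1/n}$ we have $\nu_n\le n\delta_{x_0}+\mu$ for a random measure $\mu$ with $\mathrm E|\mu|\le1$. The minimizer for $n\delta_{x_0}$ is $nf_0(x_0)K_{x_0}/(1+n\kappa^2)$, which is bounded in absolute value by $\|f_0\|_\infty$. Lemma 11 therefore gives

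$$H(1/n)\le\log(1+n\kappa^2)+\|f_0\|_\infty^2/\kappa^2+\kappa^2+4\|f_0\|_\infty^2\lesssim\log n.$$

On the other hand,

$$n\Delta_n\ge n\Delta_n(\delta_{x_0})\ge n\log\frac{1+n\kappa^2}{1+(n-1)\kappa^2}\ge\frac{\kappa^2}{\bar\kappa}.$$

So (11) shows that $H(1)\lesssim n\Delta_n\log n$, uniformly in $G$. By Lemma 13 and (5), it follows that $\Gamma(n)\lesssim n\Delta_n\log n$. Now (8) with $t=n\log n$ yields

$$\Gamma(n\log n)\lesssim n\Delta_n\log n.$$

Combined with (10), this proves the lower bounds. In random design we apply it at $n+1$, and use that $\Gamma$ is nondecreasing and $(n+1)\log(n+1)\asymp n\log n$.

Finally, if $\Gamma(Mn)\ge2\Gamma(n)$, then (8) with $t=Mn$ gives $\Delta_n\ge\Gamma(n)/(2\bar\kappa Mn)$. The last assertion follows from (10). ∎

### 4.2 Proofs of Theorems 2, 3 and 4

The next lemma reduces the small ball problem for the prior to one for a process with uniformly small variance.

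**Lemma 14** *For every $t>0$ there is a continuous centred GP $Z$ with the following properties.*

*(a) $\mathrm EZ_x^2\le2\gamma(t)/t$ for all $x$.*

*(b) The map $K_x\mapsto Z_x$ extends to a linear contraction from $\mathbb H$ into the closed linear span of $Z$ in $L_2(\mathrm P)$.*

*(c) $\phi_0(\varepsilon)\le\gamma(t)/2-\log \mathrm P(\|Z\|_\infty<\varepsilon)$ for all $\varepsilon>0$.*

**Proof** Diagonalizing the covariance operator on $L_2(\nu)$ shows that, for every finite measure $\nu$,

$$\mathrm E\exp\Big(-\frac12\int W^2\,d\nu\Big)=e^{-D(\nu)/2}.\tag{12}$$

Let the law of $Z$ have density $\exp\big(\frac12D(\mu_t)-\frac12\int f^2\,d\mu_t\big)$ relative to $\Pi$. This is the posterior after observing the value zero at each atom $x$ of $\mu_t$, with error variance $1/\mu_t\{x\}$. It is centred Gaussian, with covariance $\langle K_x,(I+T_{\mu_t})^{-1}K_y\rangle_{\mathbb H}$. Lemma 12 gives (a), and $(I+T_{\mu_t})^{-1}\le I$ gives (b). The density is at most $e^{\gamma(t)/2}$, which gives (c). ∎

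**Proof [Proof of Theorem 2]** Apply Lemma 14 at $\tau=t\log t$, and put $\delta^2=2\gamma(\tau)/\tau$. Then $\delta^2\gtrsim1/\tau$. By (b) the semimetric of $Z$ is bounded by $\rho$. Dudley's bound and (2) give

$$(\mathrm E\|Z\|_\infty)^2\lesssim\delta^2\log(e+1/\delta)\lesssim\frac{\gamma(\tau)\log\tau}\tau\lesssim\frac{\gamma(\tau)}t.$$

By Markov's inequality there is an $\varepsilon$ with $t\varepsilon^2\lesssim\gamma(\tau)$ and $\mathrm P(\|Z\|_\infty<\varepsilon)\ge1/2$. Then (c) yields

$$\Phi_0(t)\le\gamma(\tau)/2+\log2+t\varepsilon^2\lesssim\gamma(\tau).$$

This is (3). In view of (1) it implies

$$t\varepsilon_t^2\lesssim\Gamma(t\log t),\qquad t\ge e.\tag{13}$$

The lower bound for $R_n$ follows from Theorem 1 and (13) at $t=n$. For $I_n$ take $t=n/\log n$, which satisfies $t\ge e$ and $t\log t\le n$. The upper bounds follow from $\Gamma(n)\le3\Phi_{f_0}(n)\le6n\varepsilon_n^2$. ∎

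**Proof [Proof of Theorem 3]** (i) The proof of $nI_n\asymp\Gamma(n)$ is valid for all $n\ge1$. For each $j\ge1$ choose $G_j$ with $2^jI_{2^j}(G_j)\gtrsim\Gamma(2^j)$, and set $G=\sum_jG_j/(j(j+1))$. Given $n\ge4$, let $j$ be the largest integer with $2^jj(j+1)\le n$. Then $2^j\gtrsim n/(\log n)^2$.

The number of covariates drawn from the component $G_j$ is binomial with mean at least $2^j$. It is therefore at least $2^j$ with probability at least $1/2$. Given the component labels, these covariates form a sample from $G_j$. The function $J+B$ in (9) is nonnegative and nondecreasing in the measure. Hence

$$nI_n(G)\ge\tfrac12\,2^jI_{2^j}(G_j)\gtrsim\Gamma(2^j)\gtrsim\frac{\Gamma(n\log n)}{(\log n)^3},$$

and (13) completes the proof.

(ii) Let $U$ be the uniform distribution on $[0,1]^d$, and consider the process on $[0,2]^d$. By stationarity $D$ is invariant under translation of the measure. If $\nu$ has mass $t$ on $[0,1]^d$, then $\nu*U$ has density at most $t$ on $[0,2]^d$. Concavity, monotonicity and subadditivity give

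$$D(\nu)\le D(\nu*U)\le2^dD(tU).$$

Since $G\ge cU$ for some $c\in(0,1]$, we conclude that $\gamma(t)\lesssim D(tG)$.

Put $w_n=\mathrm E\int v_{\nu_n}\,dG$, so that $w_n\le R_n(G)$. By (6),

$$D(tG)\le \mathrm ED(\nu_n)+tw_n.$$

The eigenvalues of $T_{\nu_{n+1}}$ are at most $(n+1)\kappa^2$, and $\log(1+\lambda)\le(1+\log(1+\lambda))\lambda/(1+\lambda)$. By exchangeability,

$$\mathrm ED(\nu_n)\le \mathrm ED(\nu_{n+1})\lesssim(\log n)(n+1)\,\mathrm Ev_{\nu_{n+1}}(X_{n+1})\le(\log n)(n+1)w_n.$$

Taking $t=n\log n$ gives $\gamma(n\log n)\lesssim w_n\,n\log n$. The assertions follow from (3) and (1). ∎

**Proof [Proof of Theorem 4]** By (9), $2nI_n\le\sum_{i\le n}\Delta_i$. In view of (10), each of the three hypotheses implies $I_n\lesssim n^{-s}$. By Theorem 1, $\Gamma(t)\lesssim t^p$ for $t\ge1$, where $p=1-s\in(0,1/2)$.

Fix $t\ge1$, take $Z$ from Lemma 14, and put $t_j=2^jt$. Let $S_j$ be the union of the supports of $\mu_{t_1},\dots,\mu_{t_j}$, with $S_0$ empty. Then $|S_j|\lesssim t_j^p$. Let $Z^{(j)}$ be the conditional expectation of $Z$ given its values on $S_j$. We claim that

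$$\mathrm E(Z_x-Z_x^{(j)})^2\le2\gamma(t_j)/t_j\lesssim t_j^{p-1}.$$

For $j=0$ this is (a). For $j\ge1$, property (b) bounds the left side by the squared distance from $K_x$ to the span of $\{K_y:y\in S_j\}$. This is at most $v_{\mu_{t_j}}(x)$, because $T_{\mu_{t_j}}$ vanishes on the orthogonal complement of that span. Lemma 12 proves the claim.

The process $Z^{(j+1)}-Z^{(j)}$ is a linear function of at most $|S_{j+1}|$ independent standard normal variables. By orthogonality its variances are $O(t_j^{p-1})$. The Cauchy-Schwarz inequality gives

$$\mathrm E\|Z^{(j+1)}-Z^{(j)}\|_\infty\lesssim t_j^{p-1/2}.$$

Almost surely $Z^{(j)}\to Z$ on a countable dense set. Summing over $j$ and using continuity, we find $\mathrm E\|Z\|_\infty\lesssim t^{p-1/2}$. By (c) and Markov's inequality, $\phi_0(Ct^{p-1/2})\lesssim t^p$ for a large constant $C$.

The choice $t=n^{1/(1-p)}$ gives $\Phi_0(n)\lesssim n^{p/(1-p)}$. Since $A(n)\lesssim n^p$, (1) yields $\varepsilon_n^2\lesssim n^{p/(1-p)-1}=n^{-(2-1/s)}$. ∎

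### 4.3 Proofs for Section 3

**Proof [Proof of Lemma 5]** Let $E=\{m\ge1/t\}$. On complex $L_2[0,1]^d$, the integral operator with kernel $tK$ dominates the operator $S$ with kernel $(2\pi)^{-d}\int_Ee^{i\lambda^T(x-y)}\,d\lambda$. By Plancherel's theorem $0\le S\le I$. Therefore

$$\gamma(t)\ge\log\det(I+S)\ge(\log2)\operatorname{tr}S=(\log2)(2\pi)^{-d}\operatorname{vol}E.$$

For the second bound choose $b\in(0,1]$ and $c>0$ with $m\ge c$ on $[0,b]^d$. Let $k\ge2$ and $P(z)=\sum_{j<k}c_jz^j$. For $0\le u\le b/k$, the $k$ points

$$z_l=e^{i(u+lb/k)/k},\qquad0\le l<k,$$

are at mutual distance at least $b/(2k^2)$. Their Lagrange basis polynomials are thus bounded by $(4k^2/b)^{k-1}$ on the unit circle, and

$$\sum_j|c_j|^2\le\max_{|z|=1}|P(z)|^2\le k(4k^2/b)^{2k-2}\sum_l|P(z_l)|^2.$$

Integration over $u$ gives

$$\int_0^b\Big|\sum_{j<k}c_je^{i\lambda j/k}\Big|^2d\lambda\ge e^{-Ck\log k}\sum_j|c_j|^2.$$

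The Gram matrix of $K$ on the grid $\{0,1/k,\dots,(k-1)/k\}^d$ dominates $c$ times the $d$-fold tensor power of this quadratic form. Spreading the mass $t$ evenly over the grid, we obtain

$$\gamma(t)\ge k^d\log\big(1+te^{-C'k\log k}\big).$$

For large $t$ take $k=\lfloor c'\log t/\log\log t\rfloor$ with $c'$ small. The right side is then at least $\frac12k^d\log t\gtrsim(\log t)^d$. On bounded ranges of $t\ge1$ the bound is trivial. ∎

**Proof [Proof of Lemma 6]** Write $\gamma=\gamma(t)$ and take $Z$ from Lemma 14. We approximate $Z$ by random polynomials and apply the usual chaining argument based on Šidák's inequality (see Li and Shao, 2001).

Regard complex $L_2(m)$ as a real Hilbert space. The map $K_x\mapsto e^{i\lambda^Tx}$ embeds $\mathbb H$ isometrically in it. For an integer $k\ge1$ put $r_k=k/(e^2\sqrt d)$, and approximate $e^{i\lambda^Tx}$ by

$$1_{\|\lambda\|\le r_k}\sum_{j<k}\frac{(i\lambda^Tx)^j}{j!}.$$

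For $\|\lambda\|\le r_k$ and $x\in[0,1]^d$ the error is at most $(\sqrt d\,r_k)^k/k!\le e^{-k}$. The approximation is a polynomial in $x$ with coefficients in $L_2(m)$. Project these coefficients on the copy of $\mathbb H$ and apply the contraction in (b). This produces random polynomials $P_k$ of degree less than $k$, centred and jointly Gaussian with $Z$, such that

$$\sup_x\mathrm E(Z_x-P_k(x))^2\le\kappa^2e^{-2k}+\int_{\|\lambda\|>r_k}m(\lambda)\,d\lambda.\tag{14}$$

Let $r=C_1\gamma^{1/d}$. If $C_1$ is large, then $r/2\ge C_0$, and by Lemma 5 the shell $r/2\le\|\lambda\|\le r$ contains a point with $m(\lambda)<1/t$. Condition (S), applied at this point, gives

$$\int_{\|\lambda'\|>R}m(\lambda')\,d\lambda'\lesssim\frac\gamma t\Big(\frac rR\Big)^a,\qquad R\ge C_0r.$$

By the second bound of Lemma 5 there is an integer $k_0\asymp\gamma^{1/d}$ with $k_0\ge\log t$ and $r_{k_0}\ge C_0r$. For $k\ge k_0$ we have $e^{-2k}\le e^{-k}/t$. The right side of (14) is then bounded by a multiple of $(\gamma/t)(k_0/k)^a$.

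Put $k_j=2^jk_0$, $Q_0=P_{k_0}$ and $Q_j=P_{k_j}-P_{k_{j-1}}$ for $j\ge1$. By the preceding bound and (a), the standard deviation of $Q_j(x)$ is at most

$$s_j=C\sqrt{\gamma/t}\;2^{-ja/2}.$$

Moreover $Z_x=\sum_jQ_j(x)$ almost surely, for every $x$.

Consider the event that $|Q_j|\le(j+1)s_j$ on the Chebyshev grid of $(2k_j)^d$ points, for every $j\ge0$. By Šidák's inequality, with $\xi$ standard normal, its probability is at least

$$\prod_{j\ge0}\mathrm P(|\xi|\le j+1)^{(2k_j)^d}\ge\exp\Big(-Ck_0^d\sum_{j\ge0}2^{jd}e^{-(j+1)^2/2}\Big)\ge e^{-C'\gamma}.$$

On this event, the Ehlich-Zeller inequality and the continuity of $Z$ give, almost surely,

$$\|Z\|_\infty\le2^{d/2}\sum_j(j+1)s_j\lesssim\sqrt{\gamma/t}.$$

By (c), $\phi_0(C''\sqrt{\gamma/t})\lesssim\gamma$. Hence $\Phi_0(t)\lesssim\gamma$. ∎

**Proof [Proof of Theorem 7]** Lemma 6 and (1) give $\Gamma(t)\asymp t\varepsilon_t^2$ for $t\ge1$, uniformly in $f_0$. Under the additional assumption, $\Gamma(n)\asymp n^{1-s}(\log n)^r$ with $s<1$. Then $\Gamma(Mn)\ge2\Gamma(n)$ for a large integer $M$ and all large $n$. Both assertions follow from Theorem 1. ∎

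**Proof [Proof of Lemma 8]** We use a Riesz product, in the manner of the extension of Sidon's inequality by Kashin and Temlyakov (1998). For complex numbers $\theta_r$ of modulus one, and $w_l=1-|l|/(2N)$, let

$$\Lambda(x)=\prod_{r=1}^k\big(1+\operatorname{Re}\theta_r\chi(4N3^rx)\big),\qquad F(x)=\sum_{|l|<2N}w_l\chi(lx).$$

Both functions are nonnegative, the second being a Fejér kernel. The frequencies of $\Lambda$ are multiples of $4N$. By uniqueness of balanced ternary expansions, its coefficient at frequency $0$ is $1$ and its coefficient at $-4N3^r$ is $\bar\theta_r/2$.

As functions of $x$, both $F(y-x)$ and $p_r(x)F(y-x)$ have frequencies of modulus less than $3N$. It follows that $\Lambda(x)F(y-x)$ is a probability density on $[0,1]$, and that

$$\int_0^1V(x)\Lambda(x)F(y-x)\,dx=\frac1{2\sqrt k}\operatorname{Re}\sum_r\bar\theta_r\,(p_r*F)(y).$$

For each $y$ choose the $\theta_r$ that maximize the right side. Averaging over $y=j/N$, for $0\le j<N$, gives

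$$\|V\|_\infty\ge\frac1{2N\sqrt k}\sum_{r,j}|\eta_{rj}|,\qquad\eta_{rj}=(p_r*F)(j/N).$$

The vector $\eta$ is the image of $(w_l\zeta_{rl})$ under a unitary map, and $w_l\ge1/2$ for $0\le l<N$. Its density on $\mathbb C^{Nk}$ is therefore at most $(2/\pi)^{Nk}$. Since $\int_{\mathbb C}e^{-2|z|/c}\,dz=\pi c^2/2$, we have for every $c>0$

$$\mathrm P\Big(\sum|\eta_{rj}|\le cNk\Big)\le e^{2Nk}\,\mathrm Ee^{-2\sum|\eta_{rj}|/c}\le(ec)^{2Nk}.$$

Take $c=e^{-2}$ and note that $2/15<e^{-2}$. This proves the first assertion.

The block has variance one and is a trigonometric polynomial of degree at most $5N3^k$. Its semimetric is thus at most $10\pi N3^k|x-y|$, and Dudley's bound gives the second assertion. ∎

**Proof [Proof of Theorems 9 and 10]** Let $W=\sum_{j\ge1}a_jV_j$, for independent blocks $V_j$ with parameters $(N_j,k_j)$ and ranks $M_j=2N_jk_j$. In each case below,

$$\sum_ja_j\sqrt{k_j+\log N_j}<\infty.$$

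By Lemma 8 the series then converges uniformly almost surely, and $W$ is a continuous stationary GP. For $f_0\in\mathbb H$ we have $A\le\|f_0\|_{\mathbb H}^2$. Hence $\Gamma(t)\asymp\gamma(t)$ and $t\varepsilon_t^2\asymp\Phi_0(t)$ for $t\ge1$.

If $|\nu|=t$, the covariance operator of $a_jV_j$ on $L_2(\nu)$ has trace $ta_j^2$ and rank at most $M_j$. If $\nu$ is a multiple of Lebesgue measure, it has exactly $M_j$ equal nonzero eigenvalues. The properties of the log-determinant give

$$\sup_jM_j\log\Big(1+\frac{ta_j^2}{M_j}\Big)\le\gamma(t)\le\sum_jM_j\log\Big(1+\frac{ta_j^2}{M_j}\Big).\tag{15}$$

By Anderson's inequality and Lemma 8, $\phi_0(\varepsilon)\ge M_j$ for $\varepsilon\le a_j\sqrt{k_j}/15$. Therefore, for every $j$,

$$\Phi_0(t)\ge M_j\wedge\frac{ta_j^2k_j}{225}.\tag{16}$$

For Theorems 9 and 10(i), set

$$p=1-s,\qquad t_j=M_j^{1/p},\qquad a_j^2=M_j/t_j.$$

In both cases we shall have $2\le M_{j+1}/M_j\le4$. The terms in (15) equal $t_j^p\log(1+t/t_j)$. Summing separately over $t_j\le t$ and $t_j>t$ gives $\gamma(t)\lesssim t^p$, and a single term with $t_j\asymp t$ gives $\gamma(t)\gtrsim t^p$. By Theorem 1, $I_n\asymp R_n\asymp n^{-s}$.

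*Theorem 9.* Take $N_j=2^j$ and $k_j=j$. Then $a_j\le2^{-js/(2-2s)}=8^{-\alpha j}$, and $V_j$ has degree at most $5\cdot6^j$. By Bernstein's inequality for trigonometric polynomials and Lemma 8,

$$\sum_ja_j\,\mathrm E\|V_j\|_{C^\alpha}\lesssim\sum_j8^{-\alpha j}6^{\alpha j}\sqrt j<\infty.$$

So the paths of $W$ belong to $C^\alpha[0,1]$.

For large $t$ let $j$ be the largest index with $t_j/j\le t$. Then $t_j\asymp jt$ and $j\asymp\log t$. By (16), $\Phi_0(t)\gtrsim M_j\asymp(t\log t)^p$. The reverse inequality follows from (3). Thus $\varepsilon_n^2\asymp n^{-s}(\log n)^{1-s}$.

*Theorem 10(i).* Take $N_j=1$ and $k_j=2^j$. The series $\sum_ja_j\sqrt{k_j}\le\sum_jM_j^{1-1/(2p)}$ converges because $p<1/2$. By (16), $\Phi_0(t)\gtrsim M_j$ whenever $t\ge M_j^{(1-p)/p}$. Hence $\Phi_0(t)\gtrsim t^{p/(1-p)}$, which means that $\varepsilon_n^2\gtrsim n^{-(2-1/s)}$. Theorem 4 gives the reverse inequality.

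*Theorem 10(ii).* Choose increasing even integers $M_j$ such that $\delta_n\le2^{-j-1}/30$ for all $n>M_j$. Take

$$N_j=1,\qquad k_j=M_j/2,\qquad a_j=2^{-j}M_j^{-1/2}.$$

Then $\sum_ja_j\sqrt{k_j}<\infty$. Since $\log(1+z^2)\le z$ for $z\ge0$, (15) gives $\gamma(t)\le\sum_j2^{-j}\sqrt t=\sqrt t$. By Theorem 1, $I_n$ and $R_n$ are $O(n^{-1/2})$.

For $j\ge2$ and $M_{j-1}<n\le M_j$, (1) and (16) give $2n\varepsilon_n^2\ge\Phi_0(n)\ge n4^{-j}/450$. Thus $\varepsilon_n\ge2^{-j}/30\ge\delta_n$. ∎

### 4.4 Miscellaneous Results

**Lemma 15** *The relations (1) hold for every prior and every $f_0\in C(\mathcal X)$.*

**Proof** For $\varepsilon>\varepsilon_t$ we have $\phi_{f_0}(\varepsilon)<t\varepsilon^2$. Letting $\varepsilon\downarrow\varepsilon_t$ gives $\Phi_{f_0}(t)\le2t\varepsilon_t^2$. For $\varepsilon<\varepsilon_t$, monotonicity of $\phi_{f_0}$ gives $\phi_{f_0}(\varepsilon)\ge t\varepsilon_t^2$. For $\varepsilon\ge\varepsilon_t$ we have $t\varepsilon^2\ge t\varepsilon_t^2$. Hence $\Phi_{f_0}(t)\ge t\varepsilon_t^2$.

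Omitting one of the two terms of $\phi_{f_0}$ gives $\Phi_{f_0}\ge A\vee\Phi_0$. Conversely, given $h\in\mathbb H$ and $\eta>0$, let $\varepsilon$ decrease to $\eta\vee\|h-f_0\|_\infty$. This shows that

$$\Phi_{f_0}(t)\le\|h\|_{\mathbb H}^2+t\|h-f_0\|_\infty^2+\phi_0(\eta)+t\eta^2.$$

Taking infima gives $\Phi_{f_0}\le A+\Phi_0$.

Finally, let $|\nu|=t$ and restrict the expectation in (12) to the event $\|W\|_\infty<\varepsilon$. This gives $D(\nu)\le2\phi_0(\varepsilon)+t\varepsilon^2$, and so $\gamma\le2\Phi_0$. ∎

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

F. Aurzada, I. A. Ibragimov, M. A. Lifshits, and J. H. van Zanten. Small deviations of smooth stationary Gaussian processes. *Theory Probab. Appl.*, 53:697–707, 2009.

F. Aurzada, F. Gao, T. Kühn, W. V. Li, and Q.-M. Shao. Small deviations for a family of smooth Gaussian processes. *J. Theoret. Probab.*, 26:153–168, 2013.

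A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, pages 27–52. Oxford Univ. Press, 1999.

D. Bilyk, S. Neumayer, and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.

I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2:1281–1299, 2008.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1:290–330, 1967.

H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.*, 86:41–44, 1964.

H. Flynn. Relative information gain and Gaussian process regression. arXiv:2510.04277, 2025.

M. Giordano, K. Ray, and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764, 2022.

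D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

B. S. Kashin and V. N. Temlyakov. On a certain norm and related applications. *Math. Notes*, 64:551–554, 1998.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

W. V. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.*, 27:1556–1578, 1999.

W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. In *Handbook of Statist.*, volume 19, pages 533–597. North-Holland, 2001.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 360:1055–1063, 2022.

P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.

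M. W. Seeger, S. M. Kakade, and D. P. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory*, 54:2376–2382, 2008.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62:626–633, 1967.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In *Proc. 27th International Conference on Machine Learning*, 2010.

M. Talagrand. The small ball problem for the Brownian sheet. *Ann. Probab.*, 22:1331–1354, 1994.

A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 36:1435–1463, 2008.

A. W. van der Vaart and J. H. van Zanten. Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.*, 12:2095–2119, 2011.

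T. Zhang. Leave-one-out bounds for kernel methods. *Neural Comput.*, 15:1397–1437, 2003.

F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoret. Comput. Sci.*, 473:157–178, 2013.
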